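# A Short Proof of the Generalization Bound via $m$th Central Moments of the Information Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hellström and Durisi bounded the single-draw generalization error of a randomized learning algorithm in terms of the $m$th central moment of the information density. We prove their bound in two displayed lines, by applying Jensen's inequality conditionally on the event that it fails. The argument needs no intermediate data-dependent bound, no truncation of the information density, and no splitting of the confidence parameter. It covers every order $m\ge1$ and reduces the moment term by a factor of $2^{1/m}$. We also show that the original bound is false for each $m\in(0,1)$, so the proof covers every order for which the bound holds.

## I. Introduction

Russo and Zou [1] and Xu and Raginsky [2] showed that an algorithm generalizes well on average if its output carries little information about the training data. Guarantees for a single draw of the hypothesis were given in terms of mutual information in [2], [3], and in terms of $\alpha$-mutual information and maximal leakage in [4]. Hellström and Durisi [5] related the dependence of such guarantees on the confidence level to the moments of the information density. Their result is the subject of this note.

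We work in the setting of [5]. The data $Z^n=(Z_1,\dots,Z_n)$ are i.i.d. with law $P_Z$, and an algorithm $P_{W|Z^n}$ produces a hypothesis $W$. For every $w$, the loss $\ell(w,Z)$ is $\sigma$-subgaussian under $P_Z$, where $\sigma>0$. That is,

$$
\mathbb E\big[e^{\lambda(\ell(w,Z)-\mathbb E[\ell(w,Z)])}\big]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R.
$$

The generalization error is

$$
\operatorname{gen}(w,z^n)=\frac1n\sum_{k=1}^n\ell(w,z_k)-\mathbb E_{P_Z}[\ell(w,Z)].
$$

Write $P=P_{WZ^n}$ and $Q=P_WP_{Z^n}$, and assume that $P\ll Q$. The information density, the mutual information, and the $m$th root of the $m$th central moment are

$$
\imath=\log\frac{dP}{dQ},\qquad I=\mathbb E_P[\imath],\qquad M_m=\big(\mathbb E_P[|\imath-I|^m]\big)^{1/m}.
$$

Logarithms are natural, and we omit the arguments $(W,Z^n)$. For $m=\infty$, we set $1/m=0$ and $M_\infty=\operatorname{ess\,sup}_P|\imath-I|$. We take $I$ and $M_m$ to be finite, since the moment bounds say nothing otherwise.

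The main result of [5], stated there as Eq. (8) and Corollary 6, is that for $\delta\in(0,1)$, with probability at least $1-\delta$ under $P$,

$$
|\operatorname{gen}|\le\sqrt{\frac{2\sigma^2}{n}\left(I+\frac{M_m}{(\delta/2)^{1/m}}+\log\frac2\delta\right)}.\tag{1}
$$

The statement does not specify a range for $m$.

Two routes toward (1) appear in [5]. The first starts from an exponential inequality with a parameter $\lambda$. Markov's inequality and an optimization over $\lambda$ turn it into a data-dependent bound. A second use of Markov's inequality and a union bound then remove the dependence on the data. As the authors noted in a correction [7] to the journal version [6], the optimization is not valid, because the high-probability event depends on $\lambda$. One can instead fix $\lambda$ beforehand. The two signs of $\operatorname{gen}$ and the tail of $\imath$ then give three failure events, and allotting them $\delta/4$, $\delta/4$ and $\delta/2$ yields $\log(4/\delta)$ in place of $\log(2/\delta)$.

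The second route [5, Sec. III-A] is the shortest earlier one that we know. It truncates $\imath$ at a threshold through the strong converse lemma, bounds the discarded probability by Markov's inequality, and tunes the threshold. It too yields only $\log(4/\delta)$. Liu, Fan and Gündüz [8, Prop. 1] recently sharpened that lemma, in a form that retains the threshold.

*Contributions:* We show that the truncation is unnecessary. It suffices to know the mean of $\imath$ on the error event, which $M_m$ controls directly. This proves (1) for all $1\le m\le\infty$, with $\delta^{1/m}$ in place of $(\delta/2)^{1/m}$ (Section II). Section III, which the proof does not use, shows that (1) fails for every $m\in(0,1)$.

The ingredients are classical. Comparing the probabilities of the error event under $P$ and $Q$ is the method of [3], [4] and [5, Sec. III]. Our conditional Jensen step is the log-sum inequality, in the form used by Kaufmann, Cappé and Garivier [9, proof of Lem. 19] for bandit lower bounds. What we add is the observation that this step, followed by a moment estimate, already gives (1).

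## II. Bounds via Conditioning on the Error Event

We need two standard facts. First, by the definition of $\imath$, every measurable $f\ge0$ satisfies

$$
\mathbb E_P[fe^{-\imath}]=\mathbb E_Q\big[f\,1\{dP/dQ>0\}\big]\le\mathbb E_Q[f].\tag{2}
$$

Second, $W,Z_1,\dots,Z_n$ are independent under $Q$, so $\mathbb E_Q[e^{\lambda\operatorname{gen}}]\le e^{\lambda^2\sigma^2/(2n)}$. For $\epsilon>0$, Markov's inequality with $\lambda=\pm n\epsilon/\sigma^2$ gives Hoeffding's bound

$$
Q[|\operatorname{gen}|>\epsilon]\le2e^{-n\epsilon^2/(2\sigma^2)}.\tag{3}
$$

**Theorem 1.** *In the setting of Section I, let $1\le m\le\infty$ and $\delta\in(0,1)$. With probability at least $1-\delta$ under $P$,*

$$
|\operatorname{gen}|\le\sqrt{\frac{2\sigma^2}{n}\left(I+\frac{M_m}{\delta^{1/m}}+\log\frac2\delta\right)}.\tag{4}
$$

*In particular, (1) holds with probability at least $1-\delta$.*

*Proof.* Put $\varphi(t)=I+M_mt^{-1/m}+\log(2/t)$. Let $E$ be the event that (4) fails, and let $p=P[E]$, which we may assume is positive. By Hölder's inequality,

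$$
\mathbb E_P[\imath\mid E]=I+\frac1p\,\mathbb E_P[(\imath-I)1_E]\le I+M_m\,p^{-1/m}.\tag{5}
$$

Using in turn (3), (2) with $f=1_E$, Jensen's inequality, and (5), we get

$$
2e^{-\varphi(\delta)}\;\ge\;Q[E]\;\ge\;p\,\mathbb E_P[e^{-\imath}\mid E]\;\ge\;p\,e^{-\mathbb E_P[\imath\mid E]}\;\ge\;2e^{-\varphi(p)}.\tag{6}
$$

Since $\varphi$ is strictly decreasing, $p\le\delta$. ∎

### A. Remarks on the Proof

The middle of (6) says that

$$
P[E]\log\frac{P[E]}{Q[E]}\le\mathbb E_P[\imath\,1_E].
$$

Adding the same inequality for the complement of $E$ gives the binary data processing inequality for relative entropy, which underlies the mutual information bound of [3]. After that addition, the right-hand side is just $I$, and all information about the concentration of $\imath$ is lost. Keeping only the term for $E$ is what allows the higher moments to enter.

The constants improve because the proof has only one failure event under $P$. The earlier routes spend half of $\delta$ on the event that $\imath$ is large. This costs the factor $2^{1/m}$ in the moment term and an additive $\log 2$.

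### B. The Exponential Inequality and the Tail-Based Bound

The two routes in [5] start from its Theorems 1 and 9. Our proof uses neither. For completeness, we note that both also follow from (2), by essentially the arguments of [5].

Taking $f=\exp(\lambda\operatorname{gen}-\lambda^2\sigma^2/(2n))$ in (2) gives [5, Thm. 1]:

$$
\mathbb E_P\left[\exp\left(\lambda\operatorname{gen}-\frac{\lambda^2\sigma^2}{2n}-\imath\right)\right]\le1\qquad\text{for all }\lambda\in\mathbb R.
$$

Taking $f=1\{|\operatorname{gen}|>\epsilon,\ \imath\le\gamma\}$ in (2) and applying (3) gives

$$
P[|\operatorname{gen}|>\epsilon]\le P[\imath>\gamma]+2e^{\gamma-n\epsilon^2/(2\sigma^2)}\qquad\text{for all }\gamma\in\mathbb R.\tag{7}
$$

Solving for $\epsilon$ yields [5, Thm. 9]. For $\gamma=I+M_m/(\delta/2)^{1/m}$, Markov's inequality bounds $P[\imath>\gamma]$ by $\delta/2$. Hence the weaker form of (1), with $\log(4/\delta)$, holds for all $m>0$.

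## III. Counterexamples via a Three-Valued Loss

The assumption $m\ge1$ was used only in (5). We now show that (1) itself requires it.

**Theorem 2.** *Let $0<m<1$. There are arbitrarily small $\delta>0$ for which some learning problem in the setting of Section I violates (1) with probability greater than $\delta$. One can take $n=\sigma=1$, a bounded nonnegative loss, and mutually absolutely continuous $P$ and $Q$.*

*Proof.* Since $1/m>1$, we can fix $\eta\in(0,1)$ with $(4\eta)^{1/m}<\eta/4$. Let $p\in(0,1/2)$ be small.

*The algorithm.* Set

$$
(p_1,\dots,p_4)=\big(\eta p,\ (1-\eta)p,\ \eta p,\ 1-p-\eta p\big),\qquad(y_1,\dots,y_4)=(1,0,-1,0),
$$

and $C=\sum_jp_je^{-y_j}$. Partition $[0,1)$ into intervals $J_1,\dots,J_4$ of lengths $p_je^{-y_j}/C$. Let $U$ have the density $h$ that equals $Ce^{y_j}$ on $J_j$, so that $U\in J_j$ with probability $p_j$. Let $Z$ be uniform on $[0,1)$ and independent of $U$, and put $W=Z-U$. Differences of points in $[0,1)$ are taken modulo 1.

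Then $W$ is uniform, and $(W,Z)$ has the positive density $h(z-w)$. Thus $\imath=\log C+y_j$ when $U\in J_j$. Since $\sum_jp_jy_j=0$,

$$
I=\log C,\qquad M_m=(2\eta p)^{1/m}.\tag{8}
$$

The set $A=J_1\cup J_2$ contains $U$ with probability $p$, and its length is

$$
q=pe^{-I}\big(1-\eta(1-e^{-1})\big)\le pe^{-I-\eta/2}.\tag{9}
$$

*The loss.* Put $\theta=e^{-\eta/4}$, and define $x>0$ by $q=2\theta e^{-x^2/2}$. Since $q\le p$, we have $x\to\infty$ as $p\to0$. Split $A$ into two parts of equal length. Let $g$ equal $x$ on one part, $-x$ on the other, and $0$ outside $A$. Define

$$
\ell(w,z)=x+g(z-w).
$$

This loss has mean $x$ for every $w$, so $\operatorname{gen}=g(U)$. Hence $|\operatorname{gen}|=x$ with probability $p$ under $P$.

By symmetry, the loss is 1-subgaussian provided that

$$
1+q(\cosh(\lambda x)-1)\le e^{\lambda^2/2}\qquad\text{for all }\lambda\ge0.\tag{10}
$$

Define $\Lambda>0$ by $e^{-\Lambda^2/2}=1-\theta$, and note that it does not depend on $p$. For $\lambda\ge\Lambda$,

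$$
q(\cosh(\lambda x)-1)\le\theta e^{\lambda x-x^2/2}\le\theta e^{\lambda^2/2}\le e^{\lambda^2/2}-1.
$$

For $0\le\lambda\le\Lambda$, we use $\cosh u-1\le u^2e^u/2$ for $u\ge0$, which gives

$$
q(\cosh(\lambda x)-1)\le\lambda^2x^2e^{\Lambda x-x^2/2}\le\lambda^2/2
$$

once $x$ is large. Thus (10) holds for all sufficiently small $p$.

*Failure of the bound.* By (8), $M_m/(p/2)^{1/m}=(4\eta)^{1/m}<\eta/4$. Together with (9), this gives

$$
\frac{x^2}{2}=\log\frac2q-\frac\eta4\;\ge\;I+\frac\eta4+\log\frac2p\;>\;I+\frac{M_m}{(p/2)^{1/m}}+\log\frac2p.
$$

So $x$ strictly exceeds the right-hand side of (1) at $\delta=p$. With the learning problem held fixed, continuity shows that it still does so for some $\delta<p$. For that $\delta$, the bound (1) fails with probability $p>\delta$. ∎

The same loss shows that the constant 2 in the logarithm in (4) is optimal. Indeed, we verified (10) for any fixed $\theta\in(0,1)$ and all sufficiently small $q=2\theta e^{-x^2/2}$. If $W$ is taken independent of $Z$, then $I=M_m=0$, while $|\operatorname{gen}|=\sqrt{2\log(2\theta/q)}$ with probability $q$. Given $0<c<2$, choose $\theta>c/2$ and $\delta$ slightly below $q$. Then (4) with $\log(c/\delta)$ in place of $\log(2/\delta)$ fails with probability $q>\delta$.
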